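# Mimicking white noise: tests and confidence bands for densities of arbitrarily low Hölder smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a sample of size $n$ from a density $f$ on $[0,1]^d$ which is bounded away from zero and lies in a Hölder ball with exponent $\beta\in\,]0,1]$. For small $\beta$ this experiment is not asymptotically equivalent to Gaussian white noise. We show that, for every $\beta$, the sample and a white noise model with drift $f$ and pilot-estimated variance can nevertheless mimic each other, at the expense of $o(n)$ additional observations. Let $c<\beta/(2\beta+d)$. Any statistic with at most $\exp(n^c)$ values has a counterpart with asymptotically the same distribution, uniformly in $f$. Any confidence band drawn on at most $\exp(n^c)$ pixels has a counterpart whose simultaneous coverage and distance from the target are asymptotically no worse at each $f$. Uniform error bounds in an arbitrary metric carry over up to constant factors in the error, the error probability and the sample size. The proofs are nonconstructive and rest on finite sample inequalities that involve no smoothness. For $\beta<d/2$, some restriction on the decisions is necessary.

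*Key words and phrases.* Adaptivity, asymptotic equivalence, comparison of experiments, confidence bands, interval censoring, Poisson process.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent with an unknown density $f$ on $[0,1]^d$. Tests and confidence sets for $f$ are often designed in a Gaussian white noise model and then imitated for the sample. Dümbgen (1998), for instance, constructs a multiscale goodness-of-fit test in white noise. He then gives imitations for densities, median regression and interval-censored data, each with its own analysis. The present paper asks whether an imitation always exists.

For smooth densities the answer comes from asymptotic equivalence in Le Cam's sense. Nussbaum (1996) proved it for $d=1$ and Hölder exponent $\beta>1/2$; see also Brown and Low (1996), Brown, Carter, Low and Zhang (2004) and Ray and Schmidt-Hieber (2018). Brown and Zhang (1998) showed that it fails at $\beta=1/2$. Below this threshold, sharp results have been derived one problem at a time. Examples are the sup-norm constant of Korostelev and Nussbaum (1999) and the risk formulae for large alphabets discussed by Kipnis (2026). Gaussian approximations such as those of Chernozhukov, Chetverikov and Kato (2014) need little smoothness, but concern particular statistics.

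We shall see that the threshold disappears for tests, for estimators of finitely many bounded functionals and for confidence bands. For $0<\beta\le1$ and $L>1$, let $\mathscr F$ be the set of probability densities on $[0,1]^d$ with
$$1/L\le f\le L\quad\text{and}\quad |f(x)-f(y)|\le L|x-y|^\beta .$$
Let $\mathscr D_n$ be the experiment of observing $X_1,\dots,X_n$. Its Gaussian companion $\mathscr W_n$ consists of two processes,
$$dV_0=f\,dx+(\log(n)/n)^{1/2}\,dW_0,\qquad dV=f\,dx+(g_n/n)^{1/2}\,dW,$$
where $W_0$ and $W$ are independent standard white noises. The first process provides the variance function $g_n$ of the second. Precisely, take the histogram of $V_0$ on cubes of side $1/\lceil n^{1/(2\beta+d)}\rceil$, truncate it to $[1/L,L]$, round it up to multiples of $1/n$ and normalize it to a probability density $g_n$. All statistics may be randomized.

**Theorem 1.1.** *Let $0<c<\beta/(2\beta+d)$. There exist integers $n'=n(1+o(1))$, numbers $\eta_n\to0$ and an integer $K_o$, all determined by $(\beta,L,d,c)$, with the following properties. Let $\mathscr E$ be one of the symbols $\mathscr D,\mathscr W$, and let $\mathscr E'$ be the other.*

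(a) *For any statistic $A$ in $\mathscr E_n$ with at most $\exp(n^c)$ possible values, there is a statistic $A'$ in $\mathscr E'_{n'}$ such that*
$$\sup_{f\in\mathscr F}\|\mathscr L_f(A')-\mathscr L_f(A)\|_{\rm TV}\le\eta_n .$$

(b) *Let $\mathscr T$ be a set with at most $\exp(n^c)$ elements. For any statistic $C$ in $\mathscr E_n$ whose values are subsets of $\mathscr T$, there is such a statistic $C'$ in $\mathscr E'_{n'}$ with*
$$\mathbb P_f\{T\not\subset C'\}\le\mathbb P_f\{T\not\subset C\}+\eta_n,\qquad
\mathbb P_f\{T\cap C'\ne\varnothing\}\le\mathbb P_f\{T\cap C\ne\varnothing\}+\eta_n$$
*for all $f\in\mathscr F$ and all $T\subset\mathscr T$.*

(c) *Let $\phi$ map a set $\mathscr M\subset\mathscr F$ into a metric space with metric $\rho$. Suppose that an estimator $\hat\phi$ in $\mathscr E_n$ satisfies $\mathbb P_f\{\rho(\hat\phi,\phi(f))>r\}\le\alpha$ for all $f\in\mathscr M$. Then some estimator $\hat\phi'$ in $\mathscr E'_{K_on}$ satisfies*
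$$\mathbb P_f\{\rho(\hat\phi',\phi(f))>K_or\}\le K_o\alpha+\eta_n\quad\text{for all }f\in\mathscr M .$$

By part (a), every power function available in one model is available in the other, up to $\eta_n$ and the additional observations. Both hypotheses may be composite, as in tests of monotonicity. The same holds for the distribution of an estimator of finitely many bounded functionals, rounded to a grid of mesh $\exp(-n^{c/2})$. Since the statement goes both ways, lower bounds carry over as well.

Part (b) is not a special case of (a), because $C$ has $2^{\#\mathscr T}$ possible values. Let $\mathscr T$ be a partition of $[0,1]^d\times\mathbf R$ into rectangular pixels, and let $C$ be a confidence band for a curve $\phi(f)$, formed from these pixels.

- If $T$ consists of the pixels meeting the graph of $\phi(f)$, the first inequality shows that simultaneous coverage is preserved.
- If $T$ consists of the pixels not contained in a given corridor around that graph, the second shows that $C'$ stays in the corridor essentially as often as $C$.

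Both conclusions survive if vertical gaps in $C'$ are filled. The corridor may depend on $f$ and vary with the location. Hence adaptation to unknown smoothness, for instance under shape restrictions, is inherited together with its constants.

For bands for $f$ itself the pixels are no real restriction, since polynomially many of them give resolution $1/n$. In particular, suppose that an estimator has sup-norm error at most $r_n$ with probability tending to one. Applying (b) to the band of half-width $r_n+O(1/n)$ around it and taking the midline gives error at most $r_n+O(1/n)$ in the other model.

Comparison of experiments for a bounded number of decisions is classical [cf. Torgersen (1991)], and so is the use of additional observations [Le Cam (1974)]. Our proofs interpolate between Poisson and Gaussian data and smooth a maximum. These devices are familiar from Lindeberg-type arguments; see Chatterjee (2006), Korada and Montanari (2011) and Deshpande, Abbe and Montanari (2017). There the third-order terms form an additive error, which would be too large here. We construct smoothed Bayes risks for which these terms are a small fraction of the second-order terms, so that a small fraction of additional data compensates for them. For entropies, the resulting inequality is an instance of the "less noisy" order of Körner and Marton (1977); see Makur and Polyanskiy (2018), and Guo, Shamai and Verdú (2008) for the relevant derivatives. That order alone does not give the distributional statements (a) and (b).

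Section 2 contains the finite sample inequalities behind Theorem 1.1. Section 3 shows that some bound on the number of values is needed, and that the usual drift $\sqrt f$ cannot replace $f$. Section 4 treats binary regression and interval censoring briefly. The proofs are collected in Section 5.

## 2. Finite sample inequalities

Let $\mu$ be a probability measure on an arbitrary measurable space. For $0<\varepsilon<1$ define
$$\mathscr F(\varepsilon):=\{f\text{ measurable}:|f-1|\le\varepsilon\},\qquad R:=\frac{1+\varepsilon}{1-\varepsilon}.$$
For real $n>0$ we consider two experiments with parameter $f\in\mathscr F(\varepsilon)$. In $\mathscr P_n$ one observes a Poisson process with intensity $nf\,d\mu$. In $\mathscr G_n$ one observes
$$dV=f\,d\mu+n^{-1/2}dW_\mu ,$$
where $W_\mu$ is white noise with intensity $\mu$. Either experiment can be split into independent ones whose sizes add up to $n$. In this section $\mathscr E$ is one of the symbols $\mathscr P,\mathscr G$, and $\mathscr E'$ is the other.

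**Theorem 2.1** (Statistics with finitely many values). *Let $A$ be a statistic in $\mathscr E_n$ with values in $\{1,\dots,k\}$. Let $\eta>0$ and*
$$n'\ge nR^{\,4+2\log(k)/\eta}.$$
*Then there is a statistic $A'$ in $\mathscr E'_{n'}$ with values in $\{1,\dots,k\}$ such that*
$$\mathbb P_f\{A'=a\}\le e^\eta\,\mathbb P_f\{A=a\}\quad\text{for all }a\text{ and all }f\in\mathscr F(\varepsilon).$$

Thus the risk for any nonnegative loss grows by at most the factor $e^\eta$, and the two distributions have total variation distance at most $\eta$. If $\varepsilon\log k\to0$ and $k\ge2$, one can achieve $\eta\to0$ and $n'/n\to1$ simultaneously. The theorem may also be applied separately to any number of coordinates of an estimator, each with $k$ values. This covers additive losses such as discretized $p$th powers of $L_p$-norms.

For fixed $\varepsilon$, the case $k=2$, $\eta=\log2$ shows that any test can be mimicked with $R^6$ times the sample size and at most twice the error probabilities.

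**Theorem 2.2** (Confidence sets). *Let $C$ be a statistic in $\mathscr E_n$ whose values are subsets of a set $\mathscr T$ with $N$ elements. Let $\eta,\gamma\in\,]0,1]$ and*
$$n'\ge nR^{\,303\log(eN/\gamma)/\eta^2}.$$
*Then there is such a statistic $C'$ in $\mathscr E'_{n'}$ with*
$$\begin{aligned}
\mathbb P_f\{T\not\subset C'\}&\le(1+\eta)\,\mathbb P_f\{T\not\subset C\}+\gamma,\\
\mathbb P_f\{T\cap C'\neq\varnothing\}&\le(1+\eta)\,\mathbb P_f\{T\cap C\ne\varnothing\}+\gamma
\end{aligned}$$
*for all $T\subset\mathscr T$ and all $f\in\mathscr F(\varepsilon)$.*

If $\mathscr T$ is a family of hypotheses and $C$ is the set of those accepted, the theorem preserves the familywise error rate and the power against each hypothesis, up to $\eta+\gamma$. No Bonferroni bound for the original procedure is required.

**Theorem 2.3** (Arbitrary metrics). *For each $c\in\,]0,1]$ there is a constant $K_1$ such that the following holds whenever $n\ge2$ and $\varepsilon\le n^{-c}$. Let $\phi$ map $\mathscr M\subset\mathscr F(\varepsilon)$ into a metric space with metric $\rho$. Suppose that an estimator $\hat\phi$ in $\mathscr E_n$ satisfies $\mathbb P_f\{\rho(\hat\phi,\phi(f))>r\}\le\alpha$ on $\mathscr M$. Then some estimator $\hat\phi'$ in $\mathscr E'_{K_1n}$ satisfies*
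$$\mathbb P_f\{\rho(\hat\phi',\phi(f))>K_1r\}\le K_1(\alpha+n^{-c/2})\quad\text{for all }f\in\mathscr M .$$

No entropy condition is imposed on $\mathscr M$ or on the metric space.

## 3. Limits of the comparison

The decision problems in this section have losses in $\{0,1\}$, and $K\ge1$ is an arbitrary fixed integer.

**Proposition 3.1.** (a) *Let $\beta<d/2$. There are priors on $\mathscr F$ and decision problems with $\exp(O(n^{2\beta/d}\log^5n))$ actions whose Bayes risk tends to $0$ in $\mathscr D_n$ and to $1/2$ in $\mathscr W_{Kn}$.*

(b) *Let $\varepsilon\to0$, and let $n=k$ be even with $\log k\sim\varepsilon^{-1}\log^2(1/\varepsilon)$. For suitable $\mu$ there are priors on $\mathscr F(\varepsilon)$ and decision problems with $k$ actions whose Bayes risk tends to $0$ in $\mathscr P_n$ and to $1/2$ in $\mathscr G_{Kn}$.*

(c) *Let $\beta<d/4$. There are pairs of hypotheses in $\mathscr F$ which can be tested consistently in $\mathscr D_n$, while in the model $dV=\sqrt f\,dx+(4Kn)^{-1/2}dW$ the minimax sum of error probabilities tends to one.*

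By (a), Theorem 1.1(a) becomes false for $c>2\beta/d$ when $\beta<d/2$, even with $Kn$ in place of $n'$. By (b), the condition $\varepsilon\log k\to0$ after Theorem 2.1 is optimal up to a factor $\log^2(1/\varepsilon)$. Part (c) explains why $\mathscr W_n$ uses a pilot estimator rather than Nussbaum's variance-stabilizing transformation. The examples for (a) and (c) are in the spirit of Brown and Zhang (1998) and Efromovich and Samarov (1996), respectively.

## 4. Binary regression and interval censoring

Suppose that one observes a Poisson$(n)$ number of independent pairs $(U_i,Z_i)$. Here $U_i$ has a known distribution $\nu$, and $Z_i\in\{0,1\}$ has conditional mean $p(U_i)$. For current status data, $p$ is the distribution function of the censored variable, possibly conditional on covariates. Another example is given by the signs of residuals from a fixed curve in regression with random design.

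**Corollary 4.1.** *Let $p_o$ be a given function with values in $]0,1[$, and let $p$ range over the functions with $|p-p_o|\le\varepsilon\min(p_o,1-p_o)$. Then Theorems 2.1–2.3 hold for this experiment and the model*
$$dV=p\,d\nu+\big(p_o(1-p_o)/n\big)^{1/2}dW_\nu .$$

## 5. Proofs

Until the proof of Theorem 1.1 we work in the setting of Section 2. Let $B$ be a finite set, and write $|y|:=\sum_by_b$ for $y\in\,]0,\infty[^B$. Let $\Psi$ be a concave, twice continuously differentiable function on $]0,\infty[^B$ such that $|\Psi(y)|/|y|$ is bounded. Define
$$D(y,\delta):=\Psi(y)+\nabla\Psi(y)^\top\delta-\Psi(y+\delta),\qquad Q(y,\delta):=-\tfrac12\,\delta^\top\nabla^2\Psi(y)\,\delta .$$
We call $\Psi$ *$K$-stable* if
$$K^{-1}Q(y,\delta)\le D(y,\delta)\le KQ(y,\delta)\quad\text{whenever }|\delta_b|\le\varepsilon y_b\text{ for all }b. \tag{1}$$

Let $f_1,\dots,f_m\in\mathscr F(\varepsilon)$, and let $w_{ib}\ge0$ be weights with $\sum_iw_{ib}>0$ for each $b$. In the experiment $\mathscr E_t$, let $\Lambda_i$ be the likelihood ratio of $f_i$ with respect to the constant function $1$. Put
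$$Y_b:=\sum_iw_{ib}\Lambda_i,\qquad J_\Psi(\mathscr E_t):=\mathbb E_1\Psi(Y).$$

**Lemma 5.1.** *If $\Psi$ is $K$-stable, then $J_\Psi(\mathscr E'_{Kn})\le J_\Psi(\mathscr E_n)$ for all $n>0$.*

*Proof.* Let $h_i:=f_i-1$. Let $\Pi_s$ be the points up to time $s$ of a Poisson process with intensity $ds\,d\mu$. Independently, let $(Z_i(t))_{i\le m}$ be a Brownian motion with covariances $t\int h_ih_j\,d\mu$. Define $Y=Y(s,t)$ as above, with
$$\Lambda_i(s,t):=\exp\Big(Z_i(t)-\frac t2\int h_i^2\,d\mu-s\int h_i\,d\mu\Big)\prod_{x\in\Pi_s}(1+h_i(x)).$$
Then $J(s,t):=\mathbb E\Psi(Y(s,t))$ satisfies $J(s,0)=J_\Psi(\mathscr P_s)$ and $J(0,t)=J_\Psi(\mathscr G_t)$. Moreover,
$$\mathbb E\Lambda_i(s,t)^2=\exp\Big((s+t)\int h_i^2\,d\mu\Big). \tag{2}$$

Put $\delta_b(x):=\sum_iw_{ib}\Lambda_ih_i(x)$, so that $|\delta_b(x)|\le\varepsilon Y_b$. As a function of $s$, the process $Y$ jumps by $\delta(x)$ when a point arrives at $x$, and has drift $-\int\delta\,d\mu$. As a function of $t$, it is a continuous martingale with covariation rate $\int\delta\delta^\top d\mu$. Itô's formula gives
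$$\partial_sJ=-\mathbb E\int D(Y,\delta(x))\,\mu(dx),\qquad \partial_tJ=-\mathbb E\int Q(Y,\delta(x))\,\mu(dx).$$

To justify taking expectations, note that by concavity
$$\Psi(y+\delta)-\Psi(y)\le\nabla\Psi(y)^\top\delta\le\Psi(y)-\Psi(y-\delta).$$
Hence $\nabla\Psi(y)^\top\delta$, $D$ and, by (1), $Q$ are bounded by a constant times $|y|$. By (2), the stochastic integrals are martingales, and both partial derivatives are continuous in $(s,t)$.

Now (1) shows that $J(Ku,n-u)$ and $J(n-u,Ku)$ are nonincreasing in $u\in[0,n]$. □

**Lemma 5.2.** *Consider statistics with values in a finite set $\mathscr A$.*

(a) *In either experiment, let a system of inequalities $\mathbb E_f\ell_{fb}(A)\le t_{fb}$ be given, where $f\in\mathscr M\subset\mathscr F(\varepsilon)$ and $b\in B$. Suppose that for any $f_1,\dots,f_m\in\mathscr M$ and weights $w_{ib}>0$, some statistic satisfies the corresponding weighted sum of these inequalities. Then one statistic satisfies all of them.*

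(b) *Let $\ell_b,\tilde\ell_b$ be real functions on $\mathscr A$, and let $\Psi$ be $K$-stable with*
$$\min_a\sum_by_b\ell_b(a)\le\Psi(y)\le\min_a\sum_by_b\tilde\ell_b(a)\quad\text{for all }y. \tag{3}$$
*Then for each statistic $A$ in $\mathscr E_n$ there is a statistic $A'$ in $\mathscr E'_{Kn}$ with $\mathbb E_f\ell_b(A')\le\mathbb E_f\tilde\ell_b(A)$ for all $b\in B$ and $f\in\mathscr F(\varepsilon)$.*

*Proof.* Part (a) is the usual minimax argument. The randomized statistics form a convex, weak\* compact subset of $L_\infty(\mathbb P_1)^{\mathscr A}$, on which every risk is affine and continuous. Hence it suffices to treat finitely many $f$. The risk vectors then form a compact convex set. If no risk vector were bounded above by $(t_{f_ib})_{i,b}$, a hyperplane with nonnegative coefficients would separate this set strictly from that vector. A small perturbation makes all coefficients positive, contrary to the assumption.

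For (b), fix $f_i$ and $w_{ib}>0$. The Bayes rule $A'$ in $\mathscr E'_{Kn}$ has weighted risk $\mathbb E_1\min_a\sum_bY_b\ell_b(a)$. By (3) and Lemma 5.1,
$$\sum_{i,b}w_{ib}\mathbb E_{f_i}\ell_b(A')\le J_\Psi(\mathscr E'_{Kn})\le J_\Psi(\mathscr E_n)\le\sum_{i,b}w_{ib}\mathbb E_{f_i}\tilde\ell_b(A).$$
Now apply (a). □

**Proof of Theorem 2.1.** We may assume that $k\ge2$. Let $\mathscr A=B=\{1,\dots,k\}$, $\ell_b(a):=1\{a=b\}$ and $\tilde\ell_b:=e^\eta\ell_b$. With $p:=\log(k)/\eta$ put
$$\Psi_o(y):=\Big(\sum_by_b^{-p}\Big)^{-1/p}.$$
Since $e^{-\eta}\min_by_b\le\Psi_o(y)\le\min_by_b$, the function $e^\eta\Psi_o$ satisfies (3).

Let $x_b:=\delta_b/y_b$. Then $-\delta^\top\nabla^2\Psi_o(y)\delta$ equals $(p+1)\Psi_o(y)$ times the variance of $(x_b)$ under the probabilities $y_b^{-p}\Psi_o(y)^p$. Applied at $y+t\delta$, this gives
$$-\frac{d^2}{dt^2}\Psi_o(y+t\delta)=\frac{p+1}2\,\Psi_o(y+t\delta)^{2p+1}\sum_{a,b}\frac{(y_ay_b)^{-p}(x_a-x_b)^2}{\big((1+tx_a)(1+tx_b)\big)^{p+2}} .$$
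If $|x_b|\le\varepsilon$ and $0\le t\le1$, then $1+tx_b$ and $\Psi_o(y+t\delta)/\Psi_o(y)$ lie in $[1-\varepsilon,1+\varepsilon]$. So the displayed expression is within a factor $R^{2p+4}$ of its value at $t=0$. By Taylor's formula, $e^\eta\Psi_o$ is $R^{2p+4}$-stable, and Lemma 5.2(b) applies. □

**Proof of Theorem 2.2.** Let $\mathscr A$ be the power set of $\mathscr T$, and let $B$ consist of the pairs $(T,\pm)$ with $\varnothing\ne T\subset\mathscr T$. Define
$$\ell_{T,+}(S):=1\{T\cap S\ne\varnothing\},\qquad \ell_{T,-}(S):=1\{T\not\subset S\},\qquad\tilde\ell_b:=(1+\eta)\ell_b+\gamma .$$
These losses are submodular, and we use a smooth version of the convex extension of Lovász (1983). Let
$$\lambda:=\log(eN/\gamma),\qquad q:=10\lambda/\eta,\qquad\kappa:=\eta/5,$$
and put
$$\xi(v):=\frac1{e^{-qv}+e^{-\kappa v}},\qquad\Omega(v):=\int_{-\infty}^v\xi(x)\,dx,\qquad\omega(v):=\Omega(v+1/2+1/q).$$
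For $u\in\mathbf R^{\mathscr T}$ define
$$M_T(u):=\frac1q\log\sum_{j\in T}e^{qu_j},\qquad g_{T,\pm}(u):=\omega(M_T(\pm u)),$$
$$G_y:=\sum_by_bg_b,\qquad\Psi(y):=\min_uG_y(u).$$
Each $g_b$ is convex. The terms with $\#T=1$ make $G_y$ coercive with positive definite Hessian. Thus the minimizer is unique and depends smoothly on $y$, and $\Psi$ is smooth and concave.

*Step 1: The bounds (3).* We have $\xi(v)\le\min(e^{qv},e^{\kappa v})$, and $\xi(v)\ge1-e^{-qv}$ for $v\ge0$. Hence
$$\omega(v)\ge(v+1/2)^+,\qquad\Omega(v)\le e^{qv}/q,\qquad\Omega(v)\le1/q+ve^{\kappa v}\ \text{ if }v\ge0 .$$
Given $u$, let $S:=\{j:u_j>U\}$ with $U$ uniform on $[-1/2,1/2]$. Then
$$\mathbb E\,\ell_{T,\pm}(S)\le\Big(1/2+\max_{j\in T}(\pm u_j)\Big)^+\le g_{T,\pm}(u).$$
This proves the lower bound in (3).

Conversely, given $S$, let $u_j:=1/2+\lambda/q$ for $j\in S$ and $u_j:=-1/2-\lambda/q$ otherwise. Note that $M_T$ exceeds the maximum over $T$ by at most $\log(N)/q$. If $\ell_b(S)=0$, then $g_b(u)\le\Omega(\log(\gamma)/q)\le\gamma$. In any case,
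$$g_b(u)\le\Omega(1+2\lambda/q)\le\eta/10+(1+\eta/5)e^{0.24\eta}\le1+\eta .$$
This proves the upper bound. In particular, $|\Psi(y)|/|y|$ is bounded.

*Step 2: The minimizer moves little in supremum norm.* Let $|\delta_b|\le\varepsilon y_b$ for all $b$, and let $u$ and $u+z$ minimize $G_y$ and $G_{y+\delta}$, respectively. We claim that
$$\max_j|z_j|\le\log(R)/(2\kappa). \tag{4}$$
Put $e_{Tj}(u):=\omega'(M_T(u))\exp(qu_j-qM_T(u))$. The equation $\partial_jG_y(u)=0$ reads
$$\sum_{T\ni j}y_{T,+}\,e_{Tj}(u)=\sum_{T\ni j}y_{T,-}\,e_{Tj}(-u). \tag{5}$$
Suppose that $\tau:=\max_iz_i=z_j>0$. Since $\kappa\le(\log\omega')'\le q$, the function $v\mapsto\omega'(v)e^{-qv}$ is nonincreasing. As $M_T(u+z)\le M_T(u)+\tau$, we get
$$e_{Tj}(u+z)\ge\omega'(M_T(u)+\tau)\exp(qu_j-qM_T(u))\ge e^{\kappa\tau}e_{Tj}(u).$$
In the same way, $M_T(-u-z)\ge M_T(-u)-\tau$ gives
$$e_{Tj}(-u-z)\le e^{-\kappa\tau}e_{Tj}(-u).$$
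Equation (5) also holds for $(y+\delta,u+z)$. Therefore $(1-\varepsilon)e^{\kappa\tau}\le(1+\varepsilon)e^{-\kappa\tau}$. The smallest component of $z$ is treated symmetrically, and (4) follows.

*Step 3: Stability.* Let $\mathrm E_\pi$ and $\mathrm{Var}_\pi$ refer to the probabilities $\pi_j:=\exp(qu_j-qM_T(u))$ on $T$. For $x\in\mathbf R^{\mathscr T}$,
$$x^\top\nabla^2g_{T,+}(u)\,x=\omega''\,\mathrm E_\pi(x^2)+(q\omega'-\omega'')\,\mathrm{Var}_\pi(x),$$
where the derivatives of $\omega$ are taken at $M_T(u)$. The functions
$$\xi'(v)=(qe^{-qv}+\kappa e^{-\kappa v})\,\xi(v)^2,\qquad q\xi(v)-\xi'(v)=(q-\kappa)e^{-\kappa v}\xi(v)^2$$
are positive, and their logarithmic derivatives lie in $[-2q,2q]$.

If $u$ moves by at most $\tau$ in supremum norm, then the two coefficients and all $\pi_j$ change by factors between $e^{-2q\tau}$ and $e^{2q\tau}$. So do $\mathrm E_\pi(x^2)$ and $\mathrm{Var}_\pi(x)=\min_a\mathrm E_\pi((x-a)^2)$. The same argument applies to $g_{T,-}$.

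Let $H:=\nabla^2G_y(u)$ and $H_t:=\nabla^2G_{y+\delta}(u+tz)$. By (4), in the sense of quadratic forms,
$$K_2^{-1}H\le H_t\le K_2H\quad\text{for }0\le t\le1,\qquad K_2:=R^{1+2q/\kappa}.$$
Let $v:=\sum_b\delta_b\nabla g_b(u)=\nabla G_{y+\delta}(u)$. Implicit differentiation yields $\partial_b\Psi(y)=g_b(u)$ and $2Q(y,\delta)=v^\top H^{-1}v$. Since $\nabla G_{y+\delta}(u+z)=0$,
$$v=-\int_0^1H_tz\,dt,\qquad D(y,\delta)=G_{y+\delta}(u)-G_{y+\delta}(u+z)=\int_0^1t\,z^\top H_tz\,dt .$$
Thus $2D$ is within a factor $K_2$ of $z^\top Hz$. The matrix $H^{-1/2}(\int_0^1H_t\,dt)H^{-1/2}$ has its eigenvalues in $[K_2^{-1},K_2]$, so $2Q$ is within a factor $K_2^2$ of $z^\top Hz$. Hence $\Psi$ is $K_2^3$-stable. Finally, $3(1+2q/\kappa)\le303\lambda/\eta^2$, and Lemma 5.2(b) applies. □

The proof of Theorem 2.3 repeatedly shortens a list of candidates for $\phi(f)$.

**Lemma 5.3.** *There are universal constants $\varepsilon_o,K_3>0$ with the following property. Let $\varepsilon\le\varepsilon_o$, and let $\hat\phi$ be as in Theorem 2.3. Let $B$ be a set of $k$ points of the metric space, and let $s\ge0$ and $H\ge1$. Then there is a statistic in $\mathscr E'_{2n}$ whose values are nonempty subsets $B'\subset B$ with $\#B'\le e^H$, such that*
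$$\mathbb P_f\{\rho(\phi(f),B')>5s+4r\}\le\alpha+\frac{2+K_3\varepsilon\log(2k)}H$$
*for all $f\in\mathscr M$ with $\rho(\phi(f),B)\le s$.*

*Proof.* By Lemma 5.2(a) it suffices to bound the average of this probability under a prior $(\pi_i)$ on finitely many such functions $f_i$. Assign to each $f_i$ a label $b(f_i)\in B$ within distance $s$ of $\phi(f_i)$, and discard unused labels. With $w_{ib}:=\pi_i1\{b(f_i)=b\}$, the data have density $|Y|$, and $Y_b/|Y|$ is the posterior probability of the label $b$.

Let $m_b(y)$ be the sum of all $y_a$ with $\rho(a,b)\le2s+2r$. Define
$$\Psi_1(y):=\sum_by_b\log\frac{|y|}{y_b},\qquad\Psi_2(y):=\sum_by_b\log\frac{m_b(y)+e^{-H}|y|}{y_b}.$$
Both functions lie between $0$ and $|y|\log(2k)$. They are sums of terms $\psi(u,v):=u\log(v/u)$, where $u$ and $v$ are linear forms in $y$ with nonnegative coefficients. Since
$$-\frac{d^2}{dt^2}\psi\big(u(1+tx),v(1+tx')\big)=\frac{u(x-x')^2}{(1+tx)(1+tx')^2},$$
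both are $K$-stable with $K:=R^3$. The difference $\Delta:=J_{\Psi_1}-J_{\Psi_2}$ is the mean, under the joint law of $f$ and the data, of
$$Z:=-\log\big(m_{b(f)}(Y)/|Y|+e^{-H}\big).$$

In $\mathscr E_t$ with $t\ge n$, the estimator $\hat\phi$ is available. Let $P$ be the posterior probability of the labels within distance $s+r$ of $\hat\phi$. Then $\mathbb E(1-P)\le\alpha$, and $m_b(Y)\ge P|Y|$ for each of these labels. Therefore
$$\Delta(\mathscr E_t)\le\mathbb E\big(P\log(1/P)+(1-P)H\big)\le\alpha(1+H).$$

We now use Lemma 5.1 in both directions, once for $\Psi_1$ and once for $\Psi_2$:
$$\Delta(\mathscr E'_{Kt})\le J_{\Psi_1}(\mathscr E_t)-J_{\Psi_2}(\mathscr E_{K^2t})=\Delta(\mathscr E_t)+J_{\Psi_2}(\mathscr E_t)-J_{\Psi_2}(\mathscr E_{K^2t}).$$
Let $I$ be the largest integer with $K^{2I}\le2$. For suitable constants, $I\ge1/(K_3\varepsilon)$. Summed over $t=nK^{2i}$, $0\le i<I$, the last difference telescopes to at most $\log(2k)$. Hence there is a $t'\le2n$ with
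$$\Delta(\mathscr E'_{t'})\le\alpha(1+H)+K_3\varepsilon\log(2k).$$

In $\mathscr E'_{t'}$, call a label $b$ heavy if $m_b(Y)>e^{-H}|Y|$. We have $Z+1\ge0$, and $Z+1\ge H$ if $b(f)$ is not heavy. By Markov's inequality, the probability that $b(f)$ is not heavy is at most the asserted bound.

Let $B'$ be a maximal set of heavy labels with mutual distances greater than $4s+4r$, or any single label if none is heavy. The balls of radius $2s+2r$ around its elements are disjoint, so $\#B'\le e^H$. If $b(f)$ is heavy, then $\rho(\phi(f),B')\le5s+4r$. □

**Proof of Theorem 2.3.** By enlarging $K_1$ we may assume that $n$ is large and $\alpha\le1/2$. By (2) and the Cauchy–Schwarz inequality,
$$\mathbb P_1\{\rho(\hat\phi,\phi(f))\le r\}\ge e^{-n}/4\quad\text{for all }f\in\mathscr M .$$
These events are disjoint for values of $\phi$ more than $2r$ apart. Hence every point of $\phi(\mathscr M)$ is within distance $s_0:=2r$ of a fixed set $B_0$ with $\log\#B_0\le3n$.

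Put
$$H_j:=\max(3n^{1-jc/2},n^{c/2}),\qquad s_j:=(3\cdot5^j-1)r,\qquad j_o:=\lceil2/c\rceil .$$
Apply Lemma 5.3 successively for $j=1,\dots,j_o$, with $(B,s,H)=(B_{j-1},s_{j-1},H_j)$ and independent data of size $2n$. Call the result $B_j$. Since $H_{j-1}/H_j\le n^{c/2}$, each step fails with probability at most $\alpha+O(n^{-c/2})$. If no step fails, then $\rho(\phi(f),B_{j_o})\le s_{j_o}$. In any case, $\log\#B_{j_o}\le n^{c/2}$.

For each possible value of $B_{j_o}$, let $A$ be its element nearest to $\hat\phi$. If $\rho(\phi(f),B_{j_o})\le s_{j_o}$, then $\rho(A,\phi(f))\le s_{j_o}+2r$ with probability at least $1-\alpha$. By Theorem 2.1 with $\eta=\log2$, further independent data of size $2n$ suffice to mimic $A$ with error probability at most $2\alpha$.

Altogether, the sample size is $2(j_o+1)n$, the radius is $(3\cdot5^{j_o}+1)r$, and the error probability is at most $(j_o+2)\alpha+O(n^{-c/2})$. □

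**Proof of Theorem 1.1.** We localize with a pilot estimator, as in Nussbaum (1996). Choose $c_1$ with $c<c_1<\beta/(2\beta+d)$, and let $\varepsilon:=n^{-c_1}$. For a probability density $g$, put
$$\mathscr F_g:=\{f\in\mathscr F:|f-g|\le\varepsilon g\}.$$
All $o(1)$ terms below are uniform in $f$, in $g$ and in the given statistic.

Consider the estimator $g_n$, and the ordinary histogram of $\lceil n/\log n\rceil$ observations on the same cubes. Both take finitely many values. By the Gaussian tail bound and Bernstein's inequality, respectively, their supremum error is $O(n^{-\beta/(2\beta+d)}\log n)$ with probability $1-o(1)$.

Thus in $\mathscr E'_m$, with $m$ of the order of $n$, we obtain an estimator $g$ such that $\mathbb P_f\{f\in\mathscr F_g\}=1-o(1)$. We condition on $g$ and may assume that $\mathscr F_g\neq\varnothing$, so that $0<g\le2L$. Put $d\mu:=g\,dx$, and identify $f\in\mathscr F_g$ with $f/g\in\mathscr F(\varepsilon)$. Then $\mathscr P_t$ has intensity $tf\,dx$, and $\mathscr G_t$ is the model $dV=f\,dx+(g/t)^{1/2}dW$.

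If $\mathscr E'=\mathscr W$, the remaining data form exactly $\mathscr G_m$. If $\mathscr E'=\mathscr D$, a Poisson number of the remaining observations yields $\mathscr P_{m(1-o(1))}$, up to an error $o(1)$ in total variation.

Next we simulate $\mathscr E_n$ on $\mathscr F_g$, with total variation error $o(1)$, from a local experiment of size $n(1+o(1))$. The experiment $\mathscr D_n$ is obtained by selecting $n$ points of $\mathscr P_{n+n^{2/3}}$ at random.

To obtain $\mathscr W_n$, take independent experiments $\mathscr G_{2Ln/\log n}$ and $\mathscr G_{Rn}$. Adding independent noise to the first produces $V_0$, and hence $g_n$. With probability $1-o(1)$ we have $f\in\mathscr F_{g_n}$, and then $g/R\le g_n$. Whenever the latter inequality holds, adding noise to the second experiment produces $V$.

Composing the given statistic with this simulation gives a statistic in a local experiment of size $n(1+o(1))$. For (a) and (b), apply Theorems 2.1 and 2.2 with $\eta:=n^{-(c_1-c)/3}$ and $\gamma:=1/n$. The logarithm of the required factor in sample size is $O(\varepsilon n^c/\eta^2)=o(1)$. For (c), apply Theorem 2.3 to $\mathscr M\cap\mathscr F_g$, with $\alpha+o(1)$ in place of $\alpha$. Averaging over the finitely many values of $g$ completes the proof. □

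**Proof of Proposition 3.1.** Let $\psi\ne0$ be a smooth function supported in $]0,1[^d$ with $\int\psi=0$ and $|\psi|\le1$. Divide $[0,1]^d$ into $M=m^d$ cubes, and let $\psi_i$ be the copy of $\psi$ on the $i$th cube, with unchanged height. Let $a:=a_om^{-\beta}$ with a small constant $a_o>0$, and let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. The densities in (a) and (c) below belong to $\mathscr F$.

(a) Let $M\sim n\log^3n$, $f:=1+a\sum_i\sigma_i\psi_i$ and $I:=\lceil a^{-2}\log n\rceil=o(n)$. An action consists of $I$ distinct cubes and a sign $u_i$ for each. Its loss is $1\{\sum u_i\sigma_i\le0\}$. There are at most $(2M)^I$ actions.

In $\mathscr D_n$, the allocation of the observations to the cubes is independent of $\sigma$. At least $I$ cubes are occupied with probability tending to one. Choose $I$ of them, and let $u_i$ be the sign of $\psi_i$ at the first observation in cube $i$, with $\operatorname{sign}(0):=1$. Given the allocation, the $u_i\sigma_i$ are independent with mean $a\int|\psi|$. Since $a\sqrt I\to\infty$, the risk tends to zero.

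The pilot $g_{Kn}$ is bounded away from zero. So $\mathscr W_{Kn}$ can be simulated from homoscedastic white noise of size $O(n)$. There the $\sigma_i$ are independent a posteriori with means $\tanh(Z_i)$, where $Z_i\sim\mathscr N(\sigma_iv,v)$ and $v=O(na^2/M)$. Thus $\max_i|Z_i|=O_p(a/\log n)$. Uniformly over all actions, $\sum u_i\sigma_i$ has posterior mean $o_p(\sqrt I)$ and posterior variance $I(1-o_p(1))$. By the Berry–Esseen theorem, the Bayes risk tends to $1/2$.

(b) Let $\mu$ be uniform on $k$ points arranged in pairs. On the $i$th pair let $f$ take the values $1+\varepsilon\sigma_i$ and $1-\varepsilon\sigma_i$. The task is to choose one index $i$ and to guess $\sigma_i$.

Let $j:=\lceil\varepsilon^{-1}\log^{1/2}(1/\varepsilon)\rceil$. In $\mathscr P_k$, the pairs independently show the counts $(j,0)$ with probability at least $e^{-2}(1-\varepsilon)^j/j!$. This is of larger order than $1/k$, so such a pair exists with probability tending to one. Its posterior odds are $R^j\to\infty$.

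In $\mathscr G_{Kk}$, given $\sigma$, the posterior log-odds are normal with mean and variance $O(\varepsilon^2)$. Their maximal modulus is $O_p(\varepsilon\sqrt{\log k})=o_p(1)$.

(c) Let $m\sim n^\theta$ be even, where $2/(4\beta+d)<\theta<1/(4\beta)$. Let $\sqrt f:=b\,(1+a\sum_i\sigma_i\psi_i)$. Under one hypothesis the sum runs over the cubes in $\{x_1\le1/2\}$, and under the other over the remaining cubes. The normalizing constant $b$ is the same in all cases.

The probability of $\{x_1\le1/2\}$ differs between the hypotheses by an amount of order $a^2$, and $\sqrt n\,a^2\to\infty$. Hence counting gives a consistent test in $\mathscr D_n$.

In the Gaussian model, each of the two mixtures over $\sigma$ has $\chi^2$-divergence $\cosh(v)^{M/2}-1$ from the law with constant drift $b$, where $v=O(na^2/M)$. This tends to zero because $n^2a^4/M\to0$. □

**Proof of Corollary 4.1.** Let $\mu$ be the law of $(U_i,Z_i)$ under $p_o$. The density $f$ corresponding to $p$ satisfies
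$$f(u,z)-1=\frac{(p(u)-p_o(u))(z-p_o(u))}{p_o(u)(1-p_o(u))},$$
so $f\in\mathscr F(\varepsilon)$. In $\mathscr G_n$, the process $S\mapsto\int1\{u\in S\}(z-p_o(u))\,dV(u,z)$ is sufficient for $p$. It has drift $(p-p_o)\,d\nu$ and noise intensity $p_o(1-p_o)\,d\nu/n$. □

**Some final remarks.** The counterpart of a procedure is obtained from the minimax theorem and depends on that procedure. No efficient algorithm is claimed. For $\beta<d/2$, Proposition 3.1(a) shows that no single randomization of $\mathscr W_{n'}$ serves for all procedures. In that range, the supremum of the admissible exponents $c$ in Theorem 1.1(a) lies between $\beta/(2\beta+d)$ and $2\beta/d$; its value remains open. Our interpolation relies on Poisson sampling and does not cover regression with a fixed design.
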